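# Prediction Markets as Closed-Loop Inverse Problems: A Zero–One Law for Volume and the Speed of Price Discovery in a Gaussian Model with Ordered Latent Types

Claude

*Autonomous unpublished manuscript*

## Abstract

When a market quotes the posterior probability of an event, that posterior determines who trades next, and hence which data arrive. We study this feedback in a Gaussian diffusion model with any finite number of latent trader types, some of whose average order flow and volume are unknown.

Our main result concerns softmax-gated markets whose types are ordered: the informed types lie between uninformed ones, and their ratio of volume effect to flow effect is monotone. If only order flow is observed, or if this ratio is constant, the price almost surely freezes strictly between 0 and 1. This happens although order flow identifies the outcome under exogenously varied prices. If volume is also observed and the ratio is not constant, the price almost surely converges to the truth. The probability that a given confidence level has not been reached by time $T$ is then $\exp(-\Theta(\log^2T))$.

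Two obstructions hold without any ordering, for all bounded smooth nondegenerate gates. With one observable, the price freezes with positive probability. With any number of observables, the expected posterior error is at least $\exp(-C\log^2T)$, so it never decays exponentially.

## 1 Introduction

Madrigal-Cianci, Monsalve Maya and Breakey (2026) treat the recovery of a binary outcome from a market history as a Bayesian inverse problem, with the composition of the trading population as a nuisance parameter. In their analysis, a positive Kullback–Leibler projection gap between the two outcomes yields exponential concentration of the posterior. They take the design as given, and they leave open how its endogeneity affects separation and concentration.

We consider the basic source of endogeneity in a prediction market: the posterior is itself the price. Different types of traders are active at different prices. At a single price, informed buying cannot be told apart from an unknown amount of partisan buying. Separating them requires the price to move, but a Bayesian price moves only when it receives information. Does the market generate the variation it needs to identify its own outcome?

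We answer this question in a continuous-time Gaussian counterpart of their latent-type model. It keeps the softmax gates and the marginalized nuisance structure. The gates now respond to the price, the observables are signed order flow and volume, and the nuisance parameters are the mean contributions of the uninformed types.

### 1.1 Contributions

**A zero–one law for volume.** For ordered markets (Definition 3.1), the probability of learning the outcome is zero when only order flow is observed. It is one when volume is also observed, provided the outcome's effect on volume is not proportional to its effect on flow (Theorem 4.1). The number of types is arbitrary, and so is the size of the volume effect.

**The exact order of the time to price discovery.** In the learning case, the time needed to reach a fixed confidence level has a tail between $\exp(-C\log^2T)$ and $\exp(-c\log^2T)$. With known composition, or with exogenously varied prices, the tail is exponentially small.

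**General obstructions.** Within the Gaussian model, and under a mild nondegeneracy condition, one observable never gives almost sure learning (Theorem 4.2). No number of observables improves on the order $\log^2T$ (Theorem 4.3).

### 1.2 Paper Organization

Section 2 discusses earlier work. Section 3 defines the model and derives the price dynamics. Section 4 states the results and outlines the arguments, and Section 5 discusses their scope. Complete proofs are in the Appendix.

## 2 Background and Related Work

### 2.1 Composition Uncertainty and Volume

Pricing by conditional expectation goes back to Kyle (1985) and Glosten and Milgrom (1985). Romer (1993), Avery and Zemsky (1998) and Banerjee and Green (2015) show that uncertainty about other traders can cause price moves without news, temporary mispricing and volatility clustering. Vives (1993) shows that endogenous responses can slow learning to a smaller polynomial rate. Çetin, Lin and Livieri (2026) obtain consistency of Bayesian learning from order flow under liquidity tail risk.

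Blume, Easley and O'Hara (1994) give volume a statistical role: it reveals signal quality, which the price does not. Its role here is dynamic. Order flow already identifies the outcome when prices vary, and volume keeps them varying.

### 2.2 Confounded and Incomplete Learning

The closest precedents for our negative results are the confounding beliefs of McLennan (1984), Smith and Sørensen (2000), and Harrison, Keskin and Zeevi (2012). At such a belief both states generate the same observations, and the posterior can be trapped there. Lai and Robbins (1982) found a related failure for iterated least squares.

Our freezing is an instance of this mechanism. In an ordered market, however, no price is uninformative at the start. Learning about the composition creates the traps, and their positions depend on the whole history. To our knowledge, neither the zero–one law nor the $\log^2T$ rate appears in this literature.

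### 2.3 Total Positivity

The proofs use classical facts about exponential sums (Karlin and Studden, 1966; Pólya and Szegő, 1976) and Andréief's integration formula. Lemma A.2 is modeled on the confluent Christoffel–Darboux identity. We count zeros with a Prüfer-type angle, and our applications of Itô's formula are smoothed versions of Tanaka's formula.

## 3 Model and Bayesian Formulation

### 3.1 Outcome, Observables and Price

Let $Y\in\{0,1\}$ have prior log-odds $x_0\in\mathbb R$. The market observes an $\mathbb R^m$-valued process $Z$, such as cumulative signed flow and cumulative volume, with all known drifts subtracted. Write $\mathcal F_t$ for its filtration. The log-odds price $X$ and the observations satisfy

$$
dZ_t=\big[\theta^{\top}a(X_t)+(Y-\tfrac12)\,d(X_t)\big]dt+dW_t,
\qquad
X_t=\operatorname{logit}\Pr(Y=1\mid\mathcal F_t). \tag{1}
$$

Here $a:\mathbb R\to\mathbb R^n$ gives the activity of $n$ uninformed types at each price. Their mean contributions form a matrix $\theta\in\mathbb R^{n\times m}$ with independent standard normal entries. The function $d:\mathbb R\to\mathbb R^m$ is the effect of the outcome, and $W$ is a standard Brownian motion. The variables $Y,\theta,W$ are independent.

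**Assumption 3.1 (Regularity and nondegeneracy).** The functions $a$ and $d$ are bounded and $C^\infty$, $a$ never vanishes, and $d/|a|$ is not constant on any open interval.

This assumption is in force throughout. Norms of matrices are Frobenius norms.

### 3.2 Softmax-Gated Types

Consider $K$ types with weights $\omega_k>0$, slopes $\gamma_1<\dots<\gamma_K$, and gates

$$
\rho_k(x)=\frac{\omega_ke^{\gamma_kx}}{\sum_j\omega_je^{\gamma_jx}}.
$$

Split them into informed types $\mathcal I$ and uninformed types $\mathcal N$. Given prior scales $s_k>0$, put

$$
a=(s_k\rho_k)_{k\in\mathcal N},\qquad d=\sum_{i\in\mathcal I}\rho_i\,(p_i,q_i).
$$

Thus $p_i$ and $q_i$ are the outcome's effects on the flow and the volume of type $i$. In the *flow-only* market, $m=1$ and $d=\sum_ip_i\rho_i$.

**Definition 3.1 (Ordered market).** The market is *ordered* if:

1. $\mathcal I$ is a nonempty set of consecutive indices containing neither $1$ nor $K$;
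2. $p_i>0$ for all $i\in\mathcal I$;
3. $q_i/p_i$ is weakly monotone in $i\in\mathcal I$.

The first condition places the informed types between uninformed types that dominate at extreme prices. The second says that informed types trade toward the truth. The third is automatic when there are two informed types.

Ordered markets satisfy Assumption 3.1. Indeed, the first coordinate of $d$ and the function $|a|$ are positive and analytic, and their ratio tends to zero at $+\infty$.

### 3.3 Posterior Dynamics

The evidence about $Y$ is what remains of $d$ after a ridge regression on $a$ along the price history. Define

$$
G_t=\mathrm{Id}+\int_0^ta(X_s)a(X_s)^\top ds,\qquad
h_t=G_t^{-1}\int_0^ta(X_s)d(X_s)^\top ds,
$$

$$
\sigma_t(x)=d(x)-h_t^\top a(x),\qquad
\Gamma_t(x,x')=a(x)^\top G_t^{-1}a(x'),\qquad
L_t=\log\det G_t,
$$

$$
I_t=\min_h\Big\{|h|^2+\int_0^t|d(X_s)-h^\top a(X_s)|^2ds\Big\}. \tag{2}
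$$

The minimizer in (2) is $h_t$. The normal equations give

$$
h_t=\int_0^ta(X_s)\sigma_t(X_s)^\top ds,\qquad
I_t=|h_t|^2+\int_0^t|\sigma_t(X_s)|^2ds=\int_0^t\sigma_t(X_s)\cdot d(X_s)\,ds. \tag{3}
$$

Differentiation gives $\dot h_t=G_t^{-1}a(X_t)\sigma_t(X_t)^\top$ and

$$
\partial_t\sigma_t(x)=-\Gamma_t(x,X_t)\sigma_t(X_t),\qquad
\dot I_t=|\sigma_t(X_t)|^2,\qquad
\dot L_t=\Gamma_t(X_t,X_t). \tag{4}
$$

Fix either outcome $y$ and put $\varepsilon=y-\frac12$. From now on, $\mathbb P$ is the law given $Y=y$, with $\theta$ drawn from its prior.

**Proposition 3.1 (Well-posedness and information clock).** System (1) has a solution with continuous $X$, unique in law. Under $\mathbb P$ there is an $(\mathcal F_t)$-Brownian motion $\widetilde W$ such that

$$
dX_t=\sigma_t(X_t)\cdot d\widetilde W_t+\varepsilon\,dI_t. \tag{5}
$$

Consequently, on an extension of the probability space, $X_t=\beta(I_t)$, where $\beta$ is a Brownian motion with drift $\varepsilon$ started at $x_0$.

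There are therefore two possibilities, up to null sets. If $I_\infty=\infty$, the quoted probability converges to $y$, and we say the market *learns*. If $I_\infty<\infty$, it converges to a point of $(0,1)$, and we say the market *freezes*.

For $R>|x_0|$, the time needed to reach confidence level $R$ is

$$
\tau_R=\inf\{t:|X_t|\ge R\}.
$$

## 4 Inverse-Problem Analysis: Freezing, Learning and Speed

### 4.1 Two Benchmarks

Consider an ordered market, even a flow-only one. If $\theta$ is known, then (5) holds with $\sigma_t=d$ and $\dot I_t=|d(X_t)|^2$. Since $d$ never vanishes, the market learns and $\tau_R$ has an exponential tail.

Suppose instead that $\theta$ is unknown, but the posted price cycles exogenously through $K$ distinct values. A nonzero exponential sum with $K$ terms has at most $K-1$ zeros, so the projection gap $\delta_{\rm KL}$ per unit time is positive. By (2), $I_T\ge2\delta_{\rm KL}T-O(1)$. The computation behind Proposition 3.1 shows that the log Bayes factor has law $N(\varepsilon I_T,I_T)$, so the expected posterior error decays exponentially.

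The phenomena below thus require both unknown composition and feedback.

### 4.2 The Zero–One Law and the Time to Price Discovery

**Theorem 4.1 (Ordered markets).** Consider an ordered market with any opening price $x_0$ and either outcome.

**(a)** If only flow is observed, or if $q_i/p_i$ is constant, the market freezes almost surely.

**(b)** If flow and volume are observed and $q_i/p_i$ is not constant, the market learns almost surely. For every $R>|x_0|$ there are $c,C>0$ such that, for all large $T$,

$$
e^{-C\log^2T}\le\mathbb P(\tau_R>T)\le e^{-c\log^2T}.
$$

Part (b) remains true if further observables are added in (1), with arbitrary bounded smooth coordinates of $d$.

*Outline; see Appendices A.3–A.6 for the proof.* In (b), regard $x\mapsto\sigma_t(x)$ as a plane curve. A determinant inequality shows that it winds monotonically around the origin, at a speed bounded below in terms of the posterior variance $\Gamma_t(x,x)$. Its total winding is at most $K\pi$. Itô's formula for the integral of the angle then bounds $\log t$ by a multiple of $1+\log(1+I_t)$, plus a martingale with bounded quadratic variation.

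In (a), the scalar $\sigma_t(X_t)$ cannot change sign. A comparison of two winding angles turns this into a bound on $I_t$ whenever the price reaches a new record.

**Remark 4.1 (Interpretation).** Time spent near one price teaches the market to attribute the activity there to uninformed types. This pulls the curve $\sigma_t$ toward the origin. On a line, the curve passes through the origin, and the corresponding price becomes a barrier. In the plane, the ordering makes it miss the origin, so the price is only delayed.

### 4.3 Obstructions without Ordering

The next two results need only model (1) and Assumption 3.1.

**Theorem 4.2 (One observable is never enough).** If $m=1$, the market freezes with positive probability under either outcome.

**Theorem 4.3 (Speed limit).** For every $m$, either outcome, and every $R>|x_0|$, there is $C$ such that

$$
\mathbb P(\tau_R>T)\ge e^{-C\log^2T}\qquad(T\ge2).
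$$

In particular, the expected posterior probability of the wrong outcome at time $T$ is at least $(1+e^R)^{-1}e^{-C\log^2T}$.

*Outline; see Appendices A.2–A.3 for the proofs.* With positive probability, the price lingers near one point until $\sigma_t$ nearly vanishes there. When $m=1$, this creates a barrier. For general $m$, an inward drift of strength $\lambda$ in the information clock has entropy cost $O(\lambda^2)$ and holds the price for calendar time $e^{c\lambda}$.

## 5 Discussion

A positive projection gap under exogenous prices does not guarantee that a market will find its outcome. In ordered markets, the deciding factor is whether the outcome moves the observables in one direction or in two. Reporting volume can raise the probability of learning from zero to one. Further observables of the form (1) can change the constants in the tail of $\tau_R$, but not its order.

The analysis uses Gaussian noise, a Gaussian prior on the uninformed contributions, known informed effects, and nonstrategic gates. The almost sure statements hold for Lebesgue-almost every $\theta$, while the tail bounds average over its prior. Continuity of prices matters for freezing, since a discrete price could jump over a barrier. We do not classify markets with two or more observables whose types are not ordered. For those, only Theorem 4.3 is proved.

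# Appendix

## A Proofs and Auxiliary Results

Primes on functions denote derivatives in their real argument. Positive constants $c,C$ may change from line to line and may depend on the model, $x_0$ and $R$.

### A.1 Proof of Proposition 3.1

Let $X$ be any continuous adapted functional of $Z$. Put

$$
U_t=\int_0^ta(X_s)\,dZ_s^\top,\qquad B_t=G_th_t.
$$

Apply Girsanov's formula and integrate out $\theta$. Given $Y=y$, the density of $Z|_{[0,t]}$ with respect to Wiener measure is

$$
(\det G_t)^{-m/2}\exp\Big\{\tfrac12\big\langle U_t-\varepsilon B_t,\,G_t^{-1}(U_t-\varepsilon B_t)\big\rangle
+\varepsilon\!\int_0^t\! d(X_s)\cdot dZ_s-\tfrac18\!\int_0^t\!|d(X_s)|^2ds\Big\}.
$$

Hence $X$ is the posterior log-odds if and only if

$$
X_t=x_0+\int_0^td(X_s)\cdot dZ_s-\langle h_t,U_t\rangle. \tag{6}
$$

In differential form, this reads

$$
dX_t=\sigma_t(X_t)\cdot\big(dZ_t-U_t^\top G_t^{-1}a(X_t)\,dt\big).
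$$

Together with the equations for $G,B,U$, it is a stochastic differential equation driven by $Z$ with locally Lipschitz coefficients. It cannot explode, by (6) and the boundedness of $a$ and $d$. It therefore has a unique strong solution under Wiener measure. Girsanov's theorem gives existence and uniqueness in law for (1).

The posterior mean of $\theta$ given $\mathcal F_t$ and $Y=y$ is $G_t^{-1}U_t-\varepsilon h_t$. The innovation process

$$
d\widetilde W_t=dZ_t-\big[U_t^\top G_t^{-1}a(X_t)+\varepsilon\sigma_t(X_t)\big]dt
$$

is thus a Brownian motion under $\mathbb P$, and (5) follows. The last assertion is the Dambis–Dubins–Schwarz theorem. ∎

### A.2 Pinning the Price, and Proof of Theorem 4.2

If $d(x_0)=0$, then $X\equiv x_0$ solves (6), and Theorems 4.2 and 4.3 are immediate. Assume $d(x_0)\ne0$ and fix $R>|x_0|$.

Choose a compact interval $J_0\subset(-R,R)$, with $x_0$ in its interior, on which $d$ does not vanish. By Assumption 3.1, it has an interior point $x_1$ with $(d/|a|)'(x_1)\ne0$. Put

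$$
h^*=\frac{a(x_1)d(x_1)^\top}{|a(x_1)|^2},\qquad
\sigma^*=d-h^{*\top}a,\qquad I^*=|h^*|^2>0.
$$

Then $\sigma^*(x_1)=0$ and $(\sigma^*)'(x_1)=|a(x_1)|\,(d/|a|)'(x_1)\ne0$.

For $\delta\in(0,1)$ and $t_1\ge3$, define the $\mathcal F_{t_1}$-measurable event

$$
\mathcal E=\big\{X_s\in J_0\text{ on }[0,t_1],\quad |X_s-x_1|\le1/t_1\text{ on }[1,t_1],\quad I_{t_1}<I^*+\delta/2\big\}.
$$

**Lemma A.1 (Pinning).** Fix $\delta\in(0,1)$. For all large $t_1$, the event $\mathcal E$ contains an event $\mathcal A$ of positive probability that is determined by $\beta|_{[0,I^*+\delta/2]}$. Moreover, on $\mathcal E$,

$$
|h_t-h^*|^2\le2\delta\qquad\text{whenever }t\ge t_1\text{ and }I_t\le I^*+\delta. \tag{7}
$$

*Proof.* Put $\eta=1/t_1$ and $c_0=\frac12\min_{J_0}|d|$. Take $t_1$ large enough that $[x_1-\eta,x_1+\eta]\subset J_0$. Since $|h_t|^2\le I_t$, we can choose $0<\iota<\min(I^*,c_0^2\eta)$ such that $|\sigma_t|\ge c_0$ on $J_0$ whenever $I_t\le\iota$.

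Let $\mathcal A$ be the event that $\beta$ stays in $J_0$ on $[0,\iota]$ and within $\eta$ of $x_1$ on $[\iota,I^*+\delta/2]$. It has positive probability.

On $\mathcal A$, the clock $I$ reaches $\iota$ by time $\eta$, by (4). As long as $t\le t_1$ and $I_t\le I^*+\delta/2$, taking $h=h^*$ in (2) gives

$$
I_t\le I^*+C(\eta+\eta^2t_1).
$$

For large $t_1$ this is strictly below $I^*+\delta/2$. By continuity, $I_{t_1}<I^*+\delta/2$. Hence $\mathcal A\subset\mathcal E$.

Now work on $\mathcal E$, with $t$ as in (7). Since $|h_t|^2\le I^*+1$, the function $\sigma_t$ is $C$-Lipschitz on $J_0$. Also $\int_1^{t_1}|\sigma_t(X_s)|^2ds\le I^*+1$. Therefore $|\sigma_t(x_1)|\le Ct_1^{-1/2}$, and

$$
|h_t-h^*|^2=|h_t|^2-I^*+\frac{2\,\sigma_t(x_1)\cdot d(x_1)}{|a(x_1)|^2}\le\delta+Ct_1^{-1/2}.
$$

This is at most $2\delta$ for large $t_1$. ∎

*Proof of Theorem 4.2.* Let $m=1$ and $u_t=\sigma_t(X_t)$. By (4), (5) and Itô's formula,

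$$
du_t=u_t\Big\{\sigma_t'(X_t)\,d\widetilde W_t+\big[\varepsilon\sigma_t'(X_t)u_t+\tfrac12\sigma_t''(X_t)u_t-\Gamma_t(X_t,X_t)\big]dt\Big\}.
$$

So $u_t$ is $d(x_0)$ times a stochastic exponential. Almost surely,

$$
\operatorname{sign}\sigma_t(X_t)=\operatorname{sign}d(x_0)\qquad\text{for all }t. \tag{8}
$$

Since $\sigma^*$ has a simple zero, there is $x_2$ with $\sigma^*(x_2)d(x_0)<0$. Choose $\delta$ so small that $|h_t-h^*|^2\le2\delta$ implies $\sigma_t(x_2)d(x_0)<0$. Take $t_1$ and $\mathcal A$ from Lemma A.1.

By the Markov property, with positive probability $\mathcal A$ occurs and $\beta$ visits $x_2$ during $(I^*+\delta/2,I^*+\delta)$. If $I_\infty>I^*+\delta$ on this event, then $X_t=x_2$ at some $t>t_1$ with $I_t<I^*+\delta$. By (7), this contradicts (8). Hence the market freezes almost surely on this event. ∎

### A.3 Proof of Theorem 4.3

Write $(\sigma^*)'(x_1)=2\kappa v$ with $\kappa>0$ and $|v|=1$. Choose $\ell>0$ so that $J=[x_1-2\ell,x_1+2\ell]\subset J_0$ and, on $J$,

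$$
v\cdot(\sigma^*)'\ge\tfrac32\kappa,\qquad \alpha(x):=a(x_1)\cdot a(x)\ge\tfrac12|a(x_1)|^2.
$$

Fix $\delta$ so small that $|h_t-h^*|^2\le2\delta$ has two consequences: $v\cdot\sigma_t'\ge\kappa$ on $J$, and $v\cdot\sigma_t$ has a zero $z_t$ with $|z_t-x_1|\le\ell$.

Let $t_1\ge1/\ell$ be large. Until $t_1$ is fixed, constants do not depend on it. Work on $\mathcal E$, and let $S$ be the first time after $t_1$ at which $X$ reaches $\partial J$ or $I$ reaches $I^*+\delta$. For $t_1\le t\le S$, inequality (7) applies. Put

$$
u_t=v\cdot\sigma_t(X_t),\qquad r_t=(u_t^2+t^{-2})^{1/2}.
$$

**Step 1: Bounding the volatility.** On $J$ we have $|x-z_t|\le|v\cdot\sigma_t(x)|/\kappa$. Taylor's formula therefore gives

$$
\sigma_t(x)=\sigma_t(z_t)+b_t\,\big(v\cdot\sigma_t(x)\big)+O\big(|\sigma_t(x)|^2\big),
\qquad b_t=\frac{\sigma_t'(z_t)}{v\cdot\sigma_t'(z_t)}=O(1).
$$

Set $x=X_s$, multiply by $\alpha(X_s)$, and integrate over $s\in[1,t]$. By (3),

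$$
\int_1^t\alpha(X_s)\sigma_t(X_s)\,ds=h_t^\top a(x_1)+O(1)=O(1),\qquad
\int_1^t|\sigma_t(X_s)|^2ds=O(1).
$$

It follows that $|\sigma_t(z_t)|\le C/t$. Hence

$$
|\sigma_t(X_t)|\le Cr_t. \tag{9}
$$

**Step 2: Changing the measure.** Let $T>t_1$ and $\lambda=t_1\log T$. Obtain $\mathbb Q$ from $\mathbb P(\cdot\mid\mathcal E)$ by giving $\widetilde W$ the drift $-\lambda(u_t/r_t)\sigma_t(X_t)$ on $[t_1,S\wedge T]$. The integral of the squared drift is at most $\lambda^2(I^*+1)$. Thus Girsanov's theorem applies, and

$$
D_{\rm KL}\big(\mathbb Q\,\|\,\mathbb P(\cdot\mid\mathcal E)\big)\le\tfrac12\lambda^2(I^*+1). \tag{10}
$$

On this time interval, for a $\mathbb Q$-Brownian motion $W^{\mathbb Q}$,

$$
dX_t=\sigma_t(X_t)\cdot dW_t^{\mathbb Q}+(\varepsilon-\lambda u_t/r_t)\,dI_t.
$$

**Step 3: Little information arrives.** Itô's formula gives

$$
du_t=v\cdot\sigma_t'(X_t)\,dX_t+\tfrac12v\cdot\sigma_t''(X_t)\,dI_t-\Gamma_t(X_t,X_t)u_t\,dt,
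$$

$$
dr_t=\frac{u_t}{r_t}\,du_t+\frac{d\langle u\rangle_t}{2t^2r_t^3}-\frac{dt}{t^3r_t}.
$$

By (9) and $r_t\ge1/t$, the middle term of $dr_t$ is at most $C\,dt/t$. The contribution of $\Gamma_t$ to $dr_t$ is nonpositive. Therefore

$$
dr_t\le dM_t-\kappa\lambda\,(u_t/r_t)^2dI_t+C\,dI_t+C\,dt/t,
$$

where $M$ is a $\mathbb Q$-martingale with bounded quadratic variation. Taking expectations and using $r\ge0$ gives

$$
\mathbb E_{\mathbb Q}\int_{t_1}^{S\wedge T}(u_t/r_t)^2dI_t\le\frac{C\log T}{\lambda}=\frac C{t_1}.
$$

By (9), we also have $(1-u_t^2/r_t^2)\,dI_t\le Ct^{-2}dt$. Adding the two bounds yields

$$
\mathbb E_{\mathbb Q}\,[I_{S\wedge T}-I_{t_1}]\le C/t_1. \tag{11}
$$

**Step 4: Conclusion.** If $S\le T$, then either $I_S-I_{t_1}\ge\delta/2$, or $|X-x_1|$ crosses from $\ell$ to $2\ell$. During such a crossing the added drift points inward. So in the second case the process

$$
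\int_{t_1}^t\sigma_s(X_s)\cdot dW^{\mathbb Q}_s+\varepsilon(I_t-I_{t_1})
$$

oscillates by at least $\ell$ before time $S\wedge T$. By (11) and the inequalities of Markov and Doob, $\mathbb Q(S\le T)\le C/t_1$.

Fix $t_1$ so that this is at most $\frac12$. For any event $E$ and probability measures $Q,P$,

$$
D_{\rm KL}(Q\|P)\ge Q(E)\log\frac1{P(E)}-\log2.
$$

With (10), this gives

$$
\mathbb P(\tau_R>T)\ge\mathbb P(\mathcal E)\,\mathbb P(S>T\mid\mathcal E)\ge\tfrac14\,\mathbb P(\mathcal E)\,e^{-(I^*+1)t_1^2\log^2T}.
$$

Enlarging the constant covers $2\le T\le t_1$. On $\{\tau_R>T\}$, each outcome has posterior probability at least $(1+e^R)^{-1}$, which gives the last assertion. ∎

### A.4 Determinant Identities for Ordered Markets

Put $w(x)=1/\sum_j\omega_je^{\gamma_jx}$ and $e_\gamma(x)=w(x)e^{\gamma x}$, so that $a_k=s_k\omega_ke_{\gamma_k}$. Let $\Lambda$ be the open interval between consecutive uninformed slopes that contains the informed slopes.

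For functions $\mathbf f=(f_1,\dots,f_r)$ and points $\mathbf z\in\mathbb R^r$, write

$$
D[\mathbf f](\mathbf z)=\det\big(f_j(z_l)\big),\qquad \Delta(\mathbf z)=\prod_{j<l}(z_l-z_j).
$$

Empty determinants and products equal $1$. We use three classical facts.

* **(E1)** A nonzero sum $\sum_jc_je^{\alpha_jx}$ with increasing $\alpha_j$ has no more real zeros, counted with multiplicity, than $(c_j)$ has sign changes.
* **(E2)** If $\alpha_1<\dots<\alpha_r$, then $D[e_{\alpha_1},\dots,e_{\alpha_r}]/\Delta$ extends to a continuous, strictly positive function on $\mathbb R^r$.
* **(E3)** For smooth $\mathbf f$, we have $|D[\mathbf f]|\le C|\Delta|$ on compact sets.

Fact (E1) is Descartes' rule for exponential sums (Pólya and Szegő, 1976). Fact (E2) is the extended Chebyshev property of exponentials (Karlin and Studden, 1966). Fact (E3) follows by taking divided differences.

Let $\mu_t=\int_0^t\delta_{X_s}ds$ be the occupation measure of the price. Suppressing $t$, define

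$$
f^\perp=f-a^\top G^{-1}\!\int af\,d\mu,\qquad [f,g]=\int f^\perp g\,d\mu.
$$

The coordinates of $\sigma$ are the residuals $f^\perp$ of the coordinates $f$ of $d$. For $A\subset\mathcal N$, let $a_A$ list the functions $a_k$, $k\in A$, in increasing order. For $r$-tuples $\mathbf f,\mathbf g$ and $\mathbf x\in\mathbb R^r$,

$$
\det G\cdot\det\big(f_j^\perp(x_l)\big)=\sum_{A\subset\mathcal N}\frac1{|A|!}\int D[a_A](\mathbf z)\,D[a_A,\mathbf f](\mathbf z,\mathbf x)\,\mu^{\otimes|A|}(d\mathbf z), \tag{12}
$$

$$
\det G\cdot\det\big([f_j,g_l]\big)=\sum_{A\subset\mathcal N}\frac1{(|A|+r)!}\int D[a_A,\mathbf g]\,D[a_A,\mathbf f]\,d\mu^{\otimes(|A|+r)}. \tag{13}
$$

To prove (12), note that by the Schur complement formula its left side is

$$
\det\begin{pmatrix}\mathrm{Id}+\int aa^\top d\mu&\int a\,\mathbf f^\top d\mu\\[2pt] \big(a(x_l)^\top\big)_l&\big(\mathbf f(x_l)^\top\big)_l\end{pmatrix}.
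$$

Expand in the entries of $\mathrm{Id}$. This gives a sum over $A$ of the principal minors, taken without $\mathrm{Id}$, that retain $A$ and the last $r$ indices. In each minor, pull the integrals out of the first $|A|$ rows and symmetrize the integration variables. This proves (12). Identity (13) follows in the same way, with the last $r$ rows integrated against $g_l\,d\mu$.

Call a pair $f=\sum_jf_je_{\alpha_j}$, $g=\sum_jg_je_{\alpha_j}$ of finite sums *oriented* if the slopes $\alpha_j$ are increasing and lie in $\Lambda$, and the numbers $f_jg_l-f_lg_j$, $j<l$, are nonnegative and not all zero. For such a pair and every $A\subset\mathcal N$,

$$
D[a_A,f,g]/\Delta\quad\text{is continuous and strictly positive.} \tag{14}
$$

Indeed,

$$
D[a_A,f,g]=\sum_{j<l}(f_jg_l-f_lg_j)\,D[a_A,e_{\alpha_j},e_{\alpha_l}].
$$

No uninformed slope lies between $\alpha_j$ and $\alpha_l$. Sorting the slopes is therefore an even permutation, and (E2) applies.

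**Lemma A.2 (Wronskian inequality).** Let $(f,g)$ be oriented and let $R>0$. There is $c>0$ such that, whenever $\mu$ is supported in $[-R,R]$ and $|x|\le R$,

$$
\mathcal W(x):=f^\perp(x)(g^\perp)'(x)-g^\perp(x)(f^\perp)'(x)\ \ge\ c\,(1+I)\,\Gamma(x,x)>0.
$$

The constant does not depend on $\mu$ or on its total mass.

*Proof.* Put

$$
V(x)=\sum_{j=0}^n\int\Delta(\mathbf z,x)^2\,\mu^{\otimes j}(d\mathbf z).
$$

Apply (12) to $(f,g)$ at the points $(x,x')$, divide by $x'-x$, and let $x'\to x$. We have

$$
\frac{\Delta(\mathbf z)\,\Delta(\mathbf z,x,x')}{x'-x}\longrightarrow\Delta(\mathbf z,x)^2.
$$

By (E2), (14) and compactness,

$$
\det G\cdot\mathcal W(x)\ge cV(x). \tag{15}
$$

Next let $d^j$ be a coordinate of $d$, and let $I^j$ be its contribution to (2), so that $I=\sum_jI^j$. Put $\hat a=(a,d^j)$ and $\hat G=\mathrm{Id}+\int\hat a\hat a^\top d\mu$. The Schur complement formula gives

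$$
\det\hat G=(1+I^j)\det G,\qquad \hat a(x)^\top\hat G^{-1}\hat a(x)\ge\Gamma(x,x).
$$

By the matrix determinant lemma,

$$
(1+I^j)\,\Gamma(x,x)\det G\le\det\big(\hat G+\hat a(x)\hat a(x)^\top\big)-\det\hat G.
$$

The expansion used for (12) gives

$$
\det\hat G=\sum_A\frac1{|A|!}\int D[\hat a_A]^2\,d\mu^{\otimes|A|},
$$

where $A$ now ranges over subsets of the $n+1$ coordinates. Adding a unit atom at $x$ to $\mu$ shows that the difference of determinants equals

$$
\sum_{A\ne\emptyset}\frac1{(|A|-1)!}\int D[\hat a_A](\mathbf z,x)^2\,\mu^{\otimes(|A|-1)}(d\mathbf z).
$$

By (E3), this is at most $CV(x)$. Sum over $j$ and compare with (15). ∎

### A.5 Proof of Theorem 4.1(b)

The lower bound is Theorem 4.3. For the rest, we allow any $m\ge2$. After changing the sign of the volume coordinate if necessary, the first two coordinates of $d$ form an oriented pair. Fix $R>|x_0|$, and consider $t\le\tau_R$ and $|x|\le R$.

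**Step 1: The winding angle.** Put $\zeta_t=\sigma_t^1+\mathrm i\,\sigma_t^2$. By Lemma A.2, $\zeta_t$ does not vanish. Its continuous argument $\vartheta_t$ satisfies

$$
\vartheta_t'(x)=\frac{\mathcal W_t(x)}{|\zeta_t(x)|^2}\ge c\,(1+I_t)\frac{\Gamma_t(x,x)}{|\zeta_t(x)|^2}. \tag{16}
$$

By (E1), $\sigma_t^1$ has at most $K-1$ zeros. Hence $\vartheta_t$ increases by at most $K\pi$ on $[-R,R]$.

Let $\bar\vartheta_t$ be the average of $\vartheta_t$ over this interval, and define

$$
F_t(x)=\int_{-R}^x\big(\vartheta_t(z)-\bar\vartheta_t\big)\,dz.
$$

Then $|F_t'|\le K\pi$, $|F_t|\le2RK\pi$ and $F_t''=\vartheta_t'$.

**Step 2: Its time derivative.** By (4), the Cauchy–Schwarz inequality for $\Gamma_t$, and (16),

$$
|\partial_t\vartheta_t(z)|\le\frac{|\Gamma_t(z,X_t)|\,|\sigma_t(X_t)|}{|\zeta_t(z)|}
\le C\,(\dot L_t\dot I_t)^{1/2}\,\vartheta_t'(z)^{1/2}.
$$

Since $\int_{-R}^R(\vartheta_t')^{1/2}\le(2RK\pi)^{1/2}$, we obtain

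$$
|\partial_tF_t(x)|\le C\,(\dot L_t\dot I_t)^{1/2}. \tag{17}
$$

**Step 3: Comparing the clocks.** The quantity $F_t(x)$ is a smooth function of $(h_t,x)$ on the open set of coefficients for which $\zeta$ has no zero in $[-R,R]$. So Itô's formula applies:

$$
d\big(F_t(X_t)\big)=F_t'(X_t)\,dX_t+\tfrac12\vartheta_t'(X_t)|\sigma_t(X_t)|^2dt+\partial_tF_t(X_t)\,dt.
$$

By (16) and $|\sigma_t|\ge|\zeta_t|$, the middle term is at least $c(1+I_t)\,dL_t$. By (17) and Young's inequality, the last term is bounded in absolute value by half of this, plus $C\,dI_t$. Thus

$$
c\,(1+I_t)\,dL_t\le d\big(F_t(X_t)\big)-F_t'(X_t)\,\sigma_t(X_t)\cdot d\widetilde W_t+C\,dI_t.
$$

Divide by $1+I_t$ and integrate. Integration by parts bounds $\int_0^t(1+I_s)^{-1}d(F_s(X_s))$ by $3\sup|F|$. Therefore

$$
L_t\le C\big(1+\log(1+I_t)+M^*\big), \tag{18}
$$

where $M^*=\sup_t|M_t|$ and

$$
M_t=\int_0^{t\wedge\tau_R}\frac{F_s'(X_s)}{1+I_s}\,\sigma_s(X_s)\cdot d\widetilde W_s.
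$$

Since $\langle M\rangle_\infty\le K^2\pi^2\int_0^\infty(1+s)^{-2}ds=K^2\pi^2$, the exponential martingale inequality gives

$$
\mathbb P(M^*>s)\le2e^{-s^2/(2K^2\pi^2)}.
$$

**Step 4: Conclusion.** For $t\le\tau_R$,

$$
\det G_t\ge1+\operatorname{tr}(G_t-\mathrm{Id})\ge1+ct.
$$

Also $I_t\le H$, where $H$ is the exit time of $\beta$ from $(-R,R)$. This exit time has an exponential tail.

By (18), for large $T$ the event $\{\tau_R>T\}$ forces $M^*\ge c\log T$ or $H\ge T^c$. These two events have total probability at most $e^{-c\log^2T}$, after decreasing $c$. This proves the upper bound.

In particular, almost surely $\tau_R<\infty$ for every integer $R>|x_0|$. So $X$ is unbounded, $I_\infty=\infty$, and the market learns. ∎

### A.6 Proof of Theorem 4.1(a)

We first need an inequality for Laplace transforms.

**Lemma A.3.** Let $\nu$ be a finite signed measure without atoms and with compact support in $[-B,\infty)$. Suppose that $\prod_{l=1}^N(x-\xi_l)\,\nu(dx)\ge0$ for some $N\ge1$ and $\xi_1\le\dots\le\xi_N$. Suppose also that $\phi(s)=\int e^{sx}\nu(dx)$ has at least $N-1$ distinct real zeros below $\gamma$. Then

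$$
\phi(\gamma)\le e^{(\gamma'-\gamma)B}\,|\phi(\gamma')|\qquad\text{for all }\gamma'>\gamma.
$$

*Proof.* Let $N=1$. We may assume $\xi_1\ge-B$, since otherwise $\nu\ge0$ and we can replace $\xi_1$ by $-B$. The function $e^{\gamma x}-e^{-(\gamma'-\gamma)\xi_1}e^{\gamma'x}$ has the sign of $\xi_1-x$. Its $\nu$-integral is therefore nonpositive, which gives the claim.

Let $N\ge2$, let $\alpha<\gamma$ be one of the zeros, and put

$$
H(x)=\int_x^\infty e^{\alpha z}\,\nu(dz).
$$

This function is continuous. Since $\phi(\alpha)=0$, it has compact support in $[-B,\infty)$. The sign pattern of $\nu$ shows that:

* $H\ge0$ on $[\xi_N,\infty)$;
* $(-1)^{N-1}H\ge0$ on $(-\infty,\xi_1]$;
* $(-1)^{N-1-l}H$ is nondecreasing on $[\xi_l,\xi_{l+1}]$ for $1\le l<N$.

We can thus choose $\xi_l'\in[\xi_l,\xi_{l+1}]$ with $\prod_{l=1}^{N-1}(x-\xi_l')H(x)\ge0$.

The measure $e^{-\alpha x}H(x)\,dx$ has transform $\phi(s)/(s-\alpha)$, which retains the other $N-2$ zeros. The claim follows by induction, since $0<\gamma-\alpha<\gamma'-\alpha$. ∎

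*Proof of Theorem 4.1(a).* If $q_i/p_i$ is constant, then $d$ is a scalar function times a fixed unit vector $v$. By (6), $X$ depends only on $v\cdot Z$, and the market reduces to a flow-only ordered market. So let $m=1$ and $d=\sum_ip_i\rho_i>0$.

The reflection $(X,Z,\theta,Y)\mapsto(-X,-Z,-\theta,1-Y)$ preserves this class of markets, so we may assume $y=1$.

By (8), $\sigma_t(X_t)>0$ for all $t$. In particular, the occupation-time formula shows that $\mu_t$ has no atoms. The rest of the argument is pathwise.

**Step 1: Two auxiliary curves.** Choose $\tilde\gamma\in\Lambda$ above all the informed slopes, and put $g=e_{\tilde\gamma}$. The pair $(d,g)$ is oriented. For $t>0$ define

$$
\zeta_t=\sigma_t+\mathrm i\,g^\perp,\qquad
\phi_t(\gamma)=[d,e_\gamma],\qquad
\chi_t(\gamma)=\phi_t(\gamma)+\mathrm i\,[g,e_\gamma].
$$

The normal equations give

$$
\zeta_t=d+\mathrm i\,g-\sum_{k\in\mathcal N}(s_k\omega_k)^2\,\chi_t(\gamma_k)\,e_{\gamma_k}. \tag{19}
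$$

By Lemma A.2, applied with $R$ arbitrarily large, $\zeta_t$ has no real zero and its argument is strictly increasing.

We claim that

$$
\phi_t>0\ \text{ on }\Lambda,\qquad \chi_t\ne0\ \text{ on }\mathbb R. \tag{20}
$$

For the first claim, apply (13) with $r=1$. If $\gamma\in\Lambda$, then $D[a_A,e_\gamma]$ and $D[a_A,d]$ have the same sign, by (E2). The term $A=\emptyset$ is positive.

For the second, apply (13) to $(d,g)$ and $(e_\gamma,e_{\gamma'})$, where $\gamma'>\gamma$ and $(\gamma,\gamma']$ contains no uninformed slope. By (E2) and (14), every term is nonnegative. Divide by $\gamma'-\gamma$, let $\gamma'\downarrow\gamma$, and keep only the term $A=\emptyset$:

$$
\det G_t\cdot\operatorname{Im}\big(\overline{\chi_t(\gamma)}\,\chi_t'(\gamma)\big)
\ge\tfrac12\iint e_\gamma(x)e_\gamma(z)\,(z-x)\,D[d,g](x,z)\,\mu_t(dx)\mu_t(dz)>0.
$$

This proves (20).

**Step 2: A conserved angle.** Let $\vartheta_t(x)$ and $\psi_t(\gamma)$ be arguments of $\zeta_t(x)$ and $\chi_t(\gamma)$ that are jointly continuous on $(0,\infty)\times\mathbb R$. By (8) and (20), we can normalize them so that, for all $t>0$,

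$$
|\vartheta_t(X_t)|<\pi/2,\qquad |\psi_t|<\pi/2\ \text{ on }\Lambda.
$$

Type $1$ is uninformed and has the smallest slope. So (19) gives, locally uniformly in $t$,

$$
\frac{\zeta_t(x)}{e_{\gamma_1}(x)}\longrightarrow-(s_1\omega_1)^2\chi_t(\gamma_1)\ne0\qquad(x\to-\infty).
$$

Hence $\vartheta_t(-\infty)-\psi_t(\gamma_1)$ is continuous in $t$ and is an odd multiple of $\pi$. It is therefore constant.

To find its value, take $t$ small. Then $\sigma_t>0$ on the support of $\mu_t$, so $\phi_t>0$ and $|\psi_t|<\pi/2$ on all of $\mathbb R$. By (19), the coefficients of $\sigma_t$ are negative, then positive, then negative.

By (E1), $\sigma_t$ has at most two zeros. It is positive at $X_t$ and negative near $\pm\infty$, so exactly one zero lies to the left of $X_t$. Thus $\vartheta_t(-\infty)\in(-3\pi/2,-\pi/2)$, and the constant is $-\pi$:

$$
\vartheta_t(-\infty)=\psi_t(\gamma_1)-\pi\qquad\text{for all }t>0. \tag{21}
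$$

**Step 3: Counting zeros.** Suppose $\sigma_t$ has exactly $N$ zeros $\xi_1<\dots<\xi_N$ to the left of $X_t$. Each is a sign change, because $\vartheta_t$ is strictly increasing.

If $N\ge2$, then $\vartheta_t(-\infty)<-\pi/2-(N-1)\pi$. By (21),

$$
\psi_t(\gamma_1)<-\pi/2-(N-2)\pi.
$$

Since $|\psi_t|<\pi/2$ on $\Lambda$, the intermediate value theorem gives $N-1$ distinct zeros of $\phi_t$ below all the informed slopes.

**Step 4: Bounded information.** Suppose $I_\infty=\infty$. Then $X_t\to+\infty$. Hence $X\ge-B$ for some finite $B$, and there are arbitrarily large times $t$ with $X_t=\max_{s\le t}X_s$.

At such a time, the measure $\nu=\sigma_tw\,\mu_t$ is supported in $[-B,X_t]$. It satisfies $\prod_l(x-\xi_l)\,\nu(dx)\ge0$ and has transform $\phi_t$. By Step 3, Lemma A.3 applies with $\gamma=\gamma_i$ and $\gamma'=\gamma_K$, for every $i\in\mathcal I$. If $N=0$, we apply it with the single point $\xi_1=-B$.

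Type $K$ is uninformed, so by (3) the number $s_K\omega_K\phi_t(\gamma_K)$ is a coordinate of $h_t$. Using (3) again,

$$
I_t=\sum_{i\in\mathcal I}p_i\omega_i\,\phi_t(\gamma_i)\le C_B\,|\phi_t(\gamma_K)|\le C_B'\,|h_t|\le C_B'\sqrt{I_t},
$$

where the constants depend only on $B$ and the model.

Thus $I_t\le(C_B')^2$ at arbitrarily large times. This contradicts $I_\infty=\infty$, so the market freezes almost surely. ∎
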